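\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\RS}{R_{Z_\Sigma}}

\begin{document}
\title{Interactive Secure Aggregation over Locally Sparse Expanders and Random Graphs: Asymptotically Optimal Rates with and without a Dealer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In topological secure aggregation, every user of a broadcast network must learn the sum of its neighbors' inputs and nothing else. Existing schemes rely on secret keys supplied in advance, and a one-shot scheme needs a key as long as the input. We study the problem when users may toss private coins and broadcast more than once, with every broadcast symbol counted. Security is perfect against honest-but-curious coalitions of any fixed size $T$, and inputs may be arbitrarily long. Consider $d$-regular graphs with a constant two-sided spectral gap in which any two vertices have $o(d)$ common neighbors. We show that on all such graphs no keys are needed, and that the communication rate tends to $1$ as $d\to\infty$, uniformly in the number of users $K$. This is the rate required without security. For dense random graphs we determine the entire rate region up to a vanishing gap. In particular, for almost all $d$-regular graphs with $d\to\infty$ and $d/K\to p<1$, the communication, individual key and source key rates are asymptotically characterized by $R_X\ge1$ and $(1-p)^TR_X+\min\{R_Z/2,\RS/K\}\ge1$. The scheme distributes keys by coded multicasting, with overheard random seeds as side information. The converse covers nonlinear protocols with any number of rounds.
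\end{abstract}

\section{Introduction}
Secure aggregation lets the participants in federated learning add up their model updates without disclosing them~\cite{bonawitz}. Its information-theoretic cost is known for a star network~\cite{zhaosun} and for a fully connected network~\cite{dsa}. Decentralized learning runs on other topologies, where each user combines the updates of its own neighbors.

Zhang \emph{et al.}~\cite{tsa} formulated this task as \emph{topological secure aggregation} (TSA). A trusted dealer hands out correlated keys, and each user then broadcasts once. For $d$-regular graphs they proved the bounds $R_X\ge1$, $R_Z\ge1$ and $\RS\ge d$ on the communication, individual key and source key rates. They attained these bounds on rings, prisms and complete graphs, and asked about other regular graphs and general topologies.

The dealer is the most demanding part of this model, since it must privately send every user a fresh key as long as the model update. Later work~\cite{ring} replaces it by pre-shared pairwise keys, and finds that the communication rate doubles on rings of five or more users. For the star network, Yi \emph{et al.}~\cite{yi} let the users create the keys over private links, and show that this costs about as much as the aggregation itself. Interactive secure summation is studied in~\cite{sun}. Much earlier, Franklin and Yung~\cite{fy} showed that privacy can be obtained without keys when each broadcast reaches only part of a network. To our knowledge, the rates at which TSA can be performed in this way were not known.

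We determine these rates asymptotically, for all locally sparse expanders of large degree and for random graphs of every constant density. On the expanders, security is asymptotically free: it needs no keys, and its communication overhead vanishes. On dense random graphs, keys and communication trade off linearly. The topology enters only through the largest fraction of the network that a coalition can hear.

The main idea is to treat key distribution as a caching problem. The users run many sessions, each driven by a random seed that only some of them overhear. A user who overhears a seed gets no protection against itself from that session, but it knows \emph{everyone's} key in it. With this side information, one broadcast can deliver key material to many users, so delivery becomes negligible. What remains is the cost of the seeds, which matches the converse.

The tools we combine are known. The multicast rule is that of decentralized coded caching~\cite{mn}, run between users as in~\cite{jcm}. Keys are protected by ramp sharing~\cite{bm} across several routes~\cite{ddwy}. Sessions are merged by a Vandermonde matrix as in~\cite{dn}, a principle that goes back to~\cite{ow}.

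\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $X_{\Sc}=(X_i)_{i\in\Sc}$. The neighbor set of User $k$ is $\Nc_k$, and $\Nc[\Sc]=\Sc\cup\bigcup_{k\in\Sc}\Nc_k$. The maximum degree is $\Delta$. Entropies are in $q$-ary units, and ``w.h.p.'' means with probability tending to $1$ as $K\to\infty$.

\section{Problem Formulation}
The users are the vertices of a publicly known connected graph $\Gc$ on $[K]$. Their inputs $W_1,\dots,W_K$ are independent and uniform in $\F_q^L$, and $W=W_{[K]}$. User $k$ wants $\Sigma_k=\sum_{j\in\Nc_k}W_j$.

A dealer may draw a source key $Z_\Sigma$ of at most $L_{Z_\Sigma}$ symbols and give User $k$ a function $Z_k$ of it, of at most $L_Z$ symbols. User $k$ also has private coins $N_k$, which are not counted as keys. The inputs, the source key and the coins are mutually independent. Let $Y_k=(W_k,Z_k,N_k)$.

\textbf{Communication protocol.}
A protocol is a finite sequence of broadcasts whose senders and lengths are fixed in advance. A broadcast by User $k$ is heard exactly by $\Nc_k$. It is a function of $Y_k$ and of what User $k$ has heard so far. All the broadcasts of User $k$ together are denoted by $X_k$, and contain at most $L_X$ symbols. The view of a set $\Tc$ of users is $V_\Tc=(Y_\Tc,X_{\Nc[\Tc]})$.

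\textbf{Goal.}
We require $H(\Sigma_k\mid V_{\{k\}})=0$ for every $k$.

\textbf{Security model.}
Fix $T\ge1$. A \emph{coalition} is a set of at most $T$ users. Every coalition $\Tc$ must satisfy
\begin{equation}\label{eq:sec}
I(W;V_\Tc\mid W_\Tc,\Sigma_\Tc)=0 .
\end{equation}

The rates are $R_X=L_X/L$, $R_Z=L_Z/L$ and $\RS=L_{Z_\Sigma}/L$. The region $\Rc^*$ is the closure of the set of triples achievable for some $L$. The schemes of~\cite{tsa} are those with $T=1$, no coins, and $X_k$ a function of $(W_k,Z_k)$. We call them \emph{one-shot}. We also define
\[
\nu=\max_{|\Tc|\le T}|\Nc[\Tc]|,\qquad
\overline{\Rc}{}^*=\{(R_X,R_Z,\RS/K):(R_X,R_Z,\RS)\in\Rc^*\}.
\]

\section{Main Results}
\begin{theorem}[Locally sparse expanders]\label{thm:sparse}
For every $T\ge1$ and $\delta,\epsilon\in(0,1)$ there is a $\xi>0$ with the following property. Let $\Gc$ be $d$-regular with $d\ge2$, and suppose that
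\begin{enumerate}
\item every adjacency eigenvalue except the largest has modulus at most $(1-\delta)d$;
\item any two vertices have at most $\xi d$ common neighbors.
\end{enumerate}
Then $(1+\epsilon,0,0)$ is achievable over every finite field, while every point of $\Rc^*$ has $R_X\ge1$.
\end{theorem}

For $0\le\rho<1$, let
\[
\Rc(\rho)=\big\{(x,y,z)\in[0,\infty)^3:\ x\ge1,\ \ (1-\rho)x+\min\{y/2,z\}\ge1\big\}.
\]

\begin{theorem}[Dense random graphs]\label{thm:dense}
Fix $T\ge1$, $\epsilon>0$ and $p\in(0,1)$. Let $\Gc$ be either
\begin{enumerate}
\item[(a)] a graph with independent edges, whose probabilities are arbitrary numbers in $[p,1-p]$, where $p\le1/2$; or
\item[(b)] a uniformly random $d$-regular graph, where $d/K\to p$.
\end{enumerate}
Then w.h.p., for all finite fields simultaneously, $\overline{\Rc}{}^*$ is within Hausdorff distance $\epsilon$ of $\Rc(\nu/K)$.
\end{theorem}

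\begin{corollary}[Almost all regular graphs]\label{cor}
Fix $T\ge1$. For a uniformly random $d$-regular graph with $d\to\infty$ and $d/K\to p\in[0,1)$, the region $\overline{\Rc}{}^*$ converges in probability to $\Rc\big(1-(1-p)^T\big)$.
\end{corollary}

Achievability is proved in Section~\ref{sec:scheme}. The converse and the corollary are proved in Section~\ref{sec:converse}. The results have the following consequences.

1) \emph{Removing the dealer}: Theorem~\ref{thm:sparse} covers, for instance, every non-bipartite Ramanujan graph without $4$-cycles whose degree exceeds a constant depending only on $\epsilon$ and $T$. The inputs are used only in the last round, where each user sends its input plus a mask. All earlier rounds together cost each user at most $\epsilon L$ symbols.

2) \emph{The value of keys}: In Theorem~\ref{thm:dense}, the optimal rate without keys is $1/(1-\nu/K)+o(1)$, and three rounds suffice throughout the region. Model (a) includes any prescribed topology after each pair is flipped with a small fixed probability. For almost all graphs on $K$ vertices and $T=1$, the limiting tradeoff is $R_X+R_Z\ge2$, $R_X\ge1$.

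3) \emph{Connection to one-shot TSA}: In model (b) with $T=1$ and $R_X\to1$, the optimal individual key rate tends to $2p$. For $p<1/2$ this is below the one-shot bound $R_Z\ge1$. For $p>1/2$ it shows that almost no $d$-regular graph attains the point $(1,1,d)$ of~\cite{tsa}, whatever the field, the input length or the scheme.

4) \emph{Scope}: As in~\cite{tsa}, a user hears only its neighbors. This assumption cannot be dropped, because by \eqref{eq:source} below the full transcript of any keyless protocol determines all inputs.

\section{Motivating Examples}
\begin{example}[The prism without keys]
Take the triangles $\{1,2,3\}$ and $\{4,5,6\}$, joined by the edges $14$, $25$ and $36$. Let $T=L=1$. Each user first broadcasts a uniform symbol $N_k$. It then broadcasts $W_k+M_k$, where $M_k$ is the sum of the symbols of its two triangle neighbors minus the symbol of its third neighbor. The neighbors of User 1 use
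\[
M_2=N_1+N_3-N_5,\qquad M_3=N_1+N_2-N_6,\qquad M_4=N_5+N_6-N_1 .
\]
These masks add up to $N_1+N_2+N_3$, which User 1 knows, so it recovers $\Sigma_1$. It has not heard $N_5$ or $N_6$. Hence the masked inputs of Users 2 and 3 look uniform to it, and that of User 4 is then determined by $\Sigma_1$. By symmetry, $(2,0,0)$ is achievable. The bounds \eqref{eq:source} and \eqref{eq:lower} show that rate $2$ is optimal without keys.
\hfill$\lozenge$
\end{example}

This cancellation relies on short cycles. In a general graph, each user has to be told the sum of its neighbors' masks. The next example shows how to do that cheaply.

\begin{example}[Seeds as side information]
Let the seeds $s_1$ and $s_2$ each determine a key for every user. Suppose that User $j$ knows both seeds, its neighbor $k$ knows only $s_1$, and its neighbor $k'$ knows only $s_2$. User $j$ broadcasts the key of $k$ under $s_2$ plus the key of $k'$ under $s_1$. Each receiver computes the other's term and subtracts it, so one broadcast delivers two keys. The general scheme makes this gain unbounded, and sends secret shares instead of keys so that bystanders learn nothing useful.
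\hfill$\lozenge$
\end{example}

\section{Achievable Scheme}\label{sec:scheme}
We first reduce achievability to a combinatorial object, called a plan. We then give the coded delivery and construct plans for the two classes of graphs. In this section $\epsilon>0$ is a small rational number.

\subsection{The Linear Design Framework}
A \emph{plan} has $n$ sessions and two integers $m\ge2w>0$. Session $l$ has a nonempty connected set $\Dc_l\subseteq[K]$, and $m$ symbols for each user, called that user's \emph{shares}. Initially, every user in $\Nc[\Dc_l]$ holds all $Km$ shares of session $l$. The plan includes a \emph{delivery}: a sequence of broadcasts, each a sum of shares known to the sender, after which every user knows its own shares in all sessions.

Session $l$ is \emph{hidden} from a coalition $\Tc$ if $\Dc_l\cap\Nc[\Tc]=\emptyset$. A share is \emph{exposed} to $\Tc$ if it is a summand of a delivery symbol sent by a user in $\Nc[\Tc]$. A \emph{$(\rho,\epsilon)$-plan} satisfies three conditions.
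\begin{enumerate}
\item[(P1)] Each user lies in at most $\rho n/\nu$ of the sets $\Dc_l$.
\item[(P2)] Each user sends at most $\epsilon^2nw$ delivery symbols.
\item[(P3)] If $l$ is hidden from a coalition $\Tc$ and $k\notin\Tc$, then at most $m-2w$ shares of User $k$ in session $l$ are exposed to $\Tc$.
\end{enumerate}

\begin{proposition}\label{prop}
Suppose that $\Gc$ has a $(\rho,\epsilon)$-plan with $\rho+\epsilon<1$. Then, over every $\F_q$,
\begin{equation}\label{eq:rates}
\frac{(1,\ 2b,\ Kb)}{1-\rho-\epsilon+b}
\end{equation}
is achievable for $b=0$. If $n=K$, $\Dc_l=\{l\}$ and $\rho=\nu/K$, then it is achievable for every rational $b\in[0,\rho]$.
\end{proposition}

The rest of this subsection proves the proposition. We count lengths in symbols of a large extension field $\F$ of $\F_q$, which changes neither the sums nor the rates. Running several copies of the delivery multiplies $m$ and $w$ by a common factor and preserves (P1)--(P3). We may therefore assume that $\epsilon w$ and $bw$ are integers. Put
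\[
r=(1+\epsilon)\nu w,\qquad n'=\lceil(1-\rho-\epsilon)n\rceil .
\]
We begin with $b=0$ and $L=n'w$.

\textbf{Secret key design.}
One member of $\Dc_l$ draws a uniform seed $s_l\in\F^r$. Following a spanning tree of $\Dc_l$, each member broadcasts it once. Thus all of $\Nc[\Dc_l]$ can compute
\[
\zeta_l=\mathbf H_ls_l\in\F^{K(m-w)},
\]
where $\mathbf H_l$ is a public matrix chosen below. For each user $k$, the vector $\zeta_l$ lists a mask $M_k^l\in\F^w$ and $m-2w$ padding symbols. Let $S_k^l=\sum_{j\in\Nc_k}M_j^l$.

Form the polynomial of degree less than $m$ whose lowest $2w$ coefficients are $(M_k^l,S_k^l)$ and whose other coefficients are the padding symbols of User $k$. Its values at $m$ fixed distinct nonzero points are the shares of User $k$ in session $l$. The users now run the delivery, and User $k$ interpolates $(M_k^l,S_k^l)$ for every $l$.

\textbf{Message design and recovery.}
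Let $\Gamma$ be an $n'\times n$ Vandermonde matrix with distinct nodes. Define $M_k,S_k\in\F^{n'w}$ by
\[
M_k=\Big(\sum_l\Gamma_{il}M_k^l\Big)_{i\in[n']},\qquad
S_k=\Big(\sum_l\Gamma_{il}S_k^l\Big)_{i\in[n']}.
\]
User $k$ broadcasts $W_k+M_k$. Since $S_k=\sum_{j\in\Nc_k}M_j$, it recovers $\Sigma_k$. By (P1) and (P2),
\begin{equation}\label{eq:load}
L_X\le n'w+\big((1+\epsilon)\rho+\epsilon^2\big)nw\le n'w+(\rho+\epsilon)nw .
\end{equation}
This gives the rate in \eqref{eq:rates}.

\textbf{Choice of $\mathbf H_l$.}
A seed is barely longer than the masks it must protect, so the matrices have to be chosen jointly across sessions. Fix a coalition $\Tc$, and regard the coordinates of the $\zeta_l$ as indeterminates. For a set $\Lambda$ of sessions hidden from $\Tc$, let $E_\Lambda$ be the space of linear forms in $(\zeta_l)_{l\in\Lambda}$. It has the following subspaces.
\begin{itemize}
\item $A_\Lambda$ is spanned by the delivery symbols sent from $\Nc[\Tc]$, after deleting the summands from sessions outside $\Lambda$.
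\item $B_\Lambda$ is spanned by the coordinates of $M_j^l$ for $j\in\Nc[\Tc]$ and $l\in\Lambda$.
\item $O_\Lambda\subseteq B_\Lambda$ is spanned by the coordinates of $M_k^l$ and $S_k^l$ for $k\in\Tc$ and $l\in\Lambda$.
\item $F_\Lambda=A_\Lambda+B_\Lambda$.
\end{itemize}

\begin{lemma}\label{lem:linear}
We always have $A_\Lambda\cap B_\Lambda\subseteq O_\Lambda$. Moreover, some set $\Lambda$ of at least $n'$ hidden sessions satisfies
\begin{equation}\label{eq:hall}
\dim(F_\Lambda\cap E_J)\le r|J|\quad\text{for all }J\subseteq\Lambda .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write an element of $A_\Lambda$ as $\sum_{k,l}a_{k,l}$, where $a_{k,l}$ is a combination of exposed shares of User $k$ in session $l$. Different terms involve different padding symbols. If the element lies in $B_\Lambda$, the padding must therefore cancel within each term. For $k\in\Tc$ this gives $a_{k,l}\in O_\Lambda$. For $k\notin\Tc$, at most $m-2w$ shares occur, by (P3). Their padding parts are nonzero multiples of distinct Vandermonde rows of length $m-2w$. These are independent, so $a_{k,l}=0$.

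For the second claim, let $\Lambda_0$ be the set of all hidden sessions. By (P1), $|\Lambda_0|\ge(1-\rho)n$. For $J\subseteq\Lambda_0$, put $f(J)=\dim(F_{\Lambda_0}\cap E_J)$. By (P2),
\[
f(J)\le\dim B_J+\dim A_{\Lambda_0}\le\nu w|J|+\nu\epsilon^2nw .
\]
Let $J_0$ maximize $f(J)-r|J|$. The maximum is nonnegative, so $|J_0|\le\epsilon n$. Hence $\Lambda=\Lambda_0\setminus J_0$ has at least $n'$ elements. The space $F_\Lambda$ is the image of $F_{\Lambda_0}$ under deletion of the variables of $J_0$. Therefore, for $J\subseteq\Lambda$,
\[
\dim(F_\Lambda\cap E_J)=f(J\cup J_0)-f(J_0)\le r|J| .
\]
\end{IEEEproof}

We use the defect form of Rado's theorem~\cite{oxley}: given subspaces $P_1,\dots,P_t$, the largest rank of a family with one vector from each $P_i$ is $\min_{I\subseteq[t]}\big(|I|+\dim\sum_{i\notin I}P_i\big)$.

Take $\Lambda$ from Lemma~\ref{lem:linear}. Evaluation at a column of $\mathbf H_l$ is a functional on $F_\Lambda$. As the column varies, it ranges over a subspace $P_l$ of the dual space $F_\Lambda^*$. The sum $\sum_{l\in\Lambda\setminus J}P_l$ has codimension $\dim(F_\Lambda\cap E_J)$. Apply Rado's theorem to $r$ copies of each $P_l$. By \eqref{eq:hall}, the columns can be chosen to span $F_\Lambda^*$. Equivalently,
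\begin{equation}\label{eq:inj}
\text{the substitution }\zeta_l=\mathbf H_ls_l\text{ is injective on }F_\Lambda .
\end{equation}
Thus \eqref{eq:inj} is implied by the nonvanishing of a nonzero polynomial of degree at most $nr$ in the entries of the $\mathbf H_l$. For large $\F$, the Schwartz--Zippel lemma gives one choice of matrices that works for all coalitions.

\textbf{Security.}
Fix the inputs. Give $\Tc$ all seeds outside $\Lambda$, and the values of all forms in $A_\Lambda+O_\Lambda$. These data determine its view before the last round, and their distribution does not depend on the inputs.

By \eqref{eq:inj}, the elements of any basis of $F_\Lambda$ take independent uniform values, independently of the seeds outside $\Lambda$. By Lemma~\ref{lem:linear}, $(A_\Lambda+O_\Lambda)\cap B_\Lambda=O_\Lambda$. Given the data, the masks $M_j^l$ with $j\in\Nc[\Tc]$ and $l\in\Lambda$ are therefore uniform on a coset of $\mc Z^{|\Lambda|w}$, where
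\[
\mc Z=\Big\{x\in\F^{\Nc[\Tc]}:\ x_k=0\text{ and }\sum_{j\in\Nc_k}x_j=0\text{ for all }k\in\Tc\Big\}.
\]
The columns of $\Gamma$ indexed by $\Lambda$ have rank $n'$, so $M_{\Nc[\Tc]}$ is uniform on a coset of $\mc Z^{n'w}$. Two input tuples with the same $(W_\Tc,\Sigma_\Tc)$ differ on $\Nc[\Tc]$ by an element of $\mc Z^{n'w}$. They consequently give the same distribution of the view, which proves \eqref{eq:sec}.

\textbf{Using dealer keys.}
Now let $n=K$, $\Dc_l=\{l\}$ and $\rho=\nu/K$. Lengthen each input by a block $W_k'$ of $bnw$ symbols, and note that $bnw\le\nu w\le r$. The dealer draws independent uniform pads $Q_1,\dots,Q_K$ of this length and sets $Z_k=(Q_k,\sum_{j\in\Nc_k}Q_j)$. User $l$ takes $W_l'+Q_l$ as the first $bnw$ symbols of its seed.

Each user recovers the additional sum from its neighbors' seeds, with no extra communication. For any fixed inputs, the seeds are still independent and uniform. Also, $Z_\Tc$ is a function of $(W_\Tc,\Sigma_\Tc)$ and the seeds that are not hidden from $\Tc$. The security proof thus applies unchanged. Now $L=n'w+bnw$, $L_Z=2bnw$ and $L_{Z_\Sigma}=Kbnw$, so \eqref{eq:load} gives \eqref{eq:rates}. This proves Proposition~\ref{prop}.

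\subsection{Coded Delivery}
Let $\eta,\gamma\in(0,1)$ with $\gamma$ rational. From now on, $m$ is a multiple of $K!$ and $w=\gamma m/2$ is an integer. Condition (P3) then asks that at least a fraction $\gamma$ of the shares remain unexposed.

Suppose that the sets $\Uc_l\subseteq\Nc[\Dc_l]$ satisfy
\begin{equation}\label{eq:pattern}
|\{l:\Uc_l\cap\Qc=\Sc\}|\le2n\,\eta^{|\Sc|}(1-\eta)^{|\Qc|-|\Sc|}
\quad\text{whenever }\Sc\subseteq\Qc\subseteq[K],\ |\Qc|\le g .
\end{equation}
Say that User $k$ is \emph{covered} in session $l$ if $|\Uc_l\cap\Nc_k|\ge\gamma\Delta$. In that case, assign its shares in equal numbers to the users in $\Uc_l\cap\Nc_k$.

\begin{lemma}\label{lem:coded}
If $16/(\epsilon^2\gamma^2\eta)\le g\le\Delta$, then all assigned shares can be delivered with at most $\epsilon^2nw/2$ symbols per sender. Each share appears only in broadcasts of the user to whom it is assigned.
\end{lemma}

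\begin{IEEEproof}
We use the delivery rule of~\cite{mn}. Sender $j$ divides $\Nc_j$ into at most $2\Delta/g$ groups of size at most $g$. Consider a group $\Qc$ and $k\in\Sc\subseteq\Qc$. Let $c_{k,\Sc}$ list the shares of User $k$ that are assigned to $j$ in sessions with $\Uc_l\cap\Qc=\Sc\setminus\{k\}$. For every nonempty $\Sc\subseteq\Qc$, the sender broadcasts $\sum_{k\in\Sc}c_{k,\Sc}$, extending shorter lists by zeros.

User $k\in\Sc$ belongs to $\Uc_l$ for every session $l$ occurring in the other terms. It can therefore subtract those terms and obtain $c_{k,\Sc}$. This delivers its shares in the sessions with $k\notin\Uc_l$, and it already holds the others.

At most $m/(\gamma\Delta)$ shares are assigned to $j$ per receiver and session. By \eqref{eq:pattern}, a group costs at most
\[
\frac{2nm}{\gamma\Delta}\sum_{\emptyset\ne\Sc\subseteq\Qc}\eta^{|\Sc|-1}(1-\eta)^{|\Qc|-|\Sc|+1}\le\frac{2nm}{\gamma\Delta\eta}.
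\]
The total is at most $4nm/(g\gamma\eta)=8nw/(g\gamma^2\eta)\le\epsilon^2nw/2$.
\end{IEEEproof}

\subsection{A Plan for Dense Random Graphs}\label{sec:denseplan}
In both models, $\Gc$ w.h.p.\ contains a binomial random graph $\Gc'\sim G(K,\eta)$ with $\eta=p+o(1)$. In (a), keep an edge of probability $p_{ij}$ with probability $p/p_{ij}$. In (b), such a coupling is given by~\cite[Thm.~2.2]{gim}. There all degrees of $\Gc'$ are $pK+o(K)$ w.h.p., so $\Gc\setminus\Gc'$ has maximum degree $o(K)$.

Take $n=K$ and $\Dc_l=\{l\}$, so that (P1) holds with $\rho=\nu/K$. Let $\Uc_l$ be the neighbor set of $l$ in $\Gc'$. Put $p_0=\min\{p,1-p\}$, and fix a positive rational $\gamma\le p_0^{T+2}/2$. By Chernoff's bound and a union bound over $K^{O(1)}$ choices, the following hold w.h.p. First, \eqref{eq:pattern} holds for any fixed $g$. Second,
\begin{equation}\label{eq:sep}
|(\Uc_l\cap\Nc_k)\setminus\Nc[\Tc]|\ge\gamma K\quad\text{whenever }|\Tc|\le T\text{ and }k,l\notin\Tc .
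\end{equation}
Indeed, in (a) each vertex outside $\Tc\cup\{k,l\}$ lies in this set independently with probability at least $p_0^{T+2}$. In (b) we count in $\Gc'$ and lose $o(K)$ on passing to $\Gc$.

By \eqref{eq:sep}, every user is covered in every session, and $1-\rho\ge\gamma$. Lemma~\ref{lem:coded} gives (P2), and \eqref{eq:sep} gives (P3).

For $1\le x\le1/(1-\rho)$, take $b=1/x-(1-\rho)$ in \eqref{eq:rates}, passing to the closure if $b$ is irrational. As $\epsilon\to0$, the normalized triple tends to $(x,2\theta,\theta)$ with $\theta=1-(1-\rho)x$. The convergence is uniform because $1-\rho\ge\gamma$. Every point of $\Rc(\rho)$ dominates one of these triples. This proves the achievability part of Theorem~\ref{thm:dense}.

\subsection{A Plan for Locally Sparse Expanders}
In a sparse graph, a seed must be relayed through the network while rarely passing near any given user. We do this with random walks.

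Let $\Gc$ satisfy the hypotheses of Theorem~\ref{thm:sparse}, and put $h=K/d$. Some two vertices have a common neighbor, so $d\ge1/\xi$. Counting paths of length two from a vertex gives $d(d-1)\le K\xi d$, so $h\ge1/(2\xi)$. Below, $\xi$ is sufficiently small. The notation $o(1)$ refers to $\xi\to0$ with $T,\delta,\epsilon$ fixed, uniformly over the graphs.

\textbf{Random walks.}
Let $v_0,v_1,\dots$ be a simple random walk from a fixed vertex. The law of $v_1$ has $\ell_2$-norm $d^{-1/2}$. Hence, for $u\ge1$ and $\Omega\subseteq[K]$,
\begin{equation}\label{eq:mix}
\big|\Pr(v_u\in\Omega)-|\Omega|/K\big|\le e^{-\delta(u-1)}\sqrt{|\Omega|/d}.
\end{equation}
For $u_0=1+\lceil2\delta^{-1}\ln h\rceil$ and $h\ge4$, this implies
\begin{equation}\label{eq:hit}
\Pr(v_{u_0}\in\Omega)\ge|\Omega|/(2K)\quad\text{if }|\Omega|\ge d .
\end{equation}

Put $\alpha=\epsilon/(8T)$. The \emph{backbone} $\Bc$ is the set visited by a walk of $\lceil\alpha h\rceil$ steps from a uniform vertex. It satisfies
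\begin{equation}\label{eq:backbone}
\Pr(j\in\Bc)\le2\alpha/d,\qquad
\Pr(\Bc\cap\Omega=\emptyset)\le e^{-\alpha\delta|\Omega|/d}.
\end{equation}
The first bound follows from stationarity. The second is the usual hitting property of expanders~\cite{aks}. To see it, write the transition matrix as $\delta$ times the uniform matrix plus a matrix of norm at most $1-\delta$. Its restriction to the complement of $\Omega$ then has norm at most $1-\delta|\Omega|/K$.

\begin{lemma}\label{lem:walk}
Start a walk at every vertex, independently of $\Bc$, and stop each as soon as it is in $\Nc[\Bc]$. For every vertex $j$, the expected total number of visits to $j$, averaged also over $\Bc$, is at most a constant $C=C(\alpha,\delta)$.
\end{lemma}

\begin{IEEEproof}
Let $(v_u)$ be a walk from $j$, and let $\tau=\min\{u\ge1:v_u\in\Nc[\Bc]\}$. Reversing the walks shows that the expectation in the lemma equals $\sum_{u\ge0}\Pr(v_1,\dots,v_u\notin\Nc[\Bc])=\E\tau$.

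Put $\Omega_u=\Nc_{v_1}\cup\dots\cup\Nc_{v_u}$. If $\tau>u$, then $\Bc$ misses $\Omega_u$. Let $u^*$ be the first time with $|\Omega_u|>K/4$. Say that a time $u<u^*$ has level $i$ if $\lfloor4|\Omega_u|/d\rfloor=i$, and let $z_i=\lceil\delta^{-1}\ln(2i+2)\rceil$.

Condition on the walk up to a time $u$ of level $i$. By \eqref{eq:mix}, $v_{u+z_i+1}$ lies in $\Omega_u$ with probability at most $1/2$. Thus $v_{u+z_i}$ has on average at least $d/2$ neighbors outside $\Omega_u$. With probability at least $1/3$ it has at least $d/4$ of them, and the walk then leaves level $i$ permanently. The expected number of times of level $i$ is therefore at most $3z_i$.

By \eqref{eq:hit}, for every $\Bc$ and every starting vertex, the expected time to reach $\Nc[\Bc]$ is at most $2hu_0$. Splitting $\tau$ at $u^*$ and using \eqref{eq:backbone}, we obtain
\[
\E\tau\le\sum_{i\ge0}3z_i\,e^{-\alpha\delta i/4}+2hu_0\,e^{-\alpha\delta h/4}.
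\]
The right side is bounded independently of $h$.
\end{IEEEproof}

\textbf{One session.}
Assume $C\ge1$. Fix a positive rational $\eta\le\alpha/(4C)$, and put $\gamma=\eta/2$ and $g=\lceil16/(\epsilon^2\gamma^2\eta)\rceil$. Independently of $\Bc$ and of each other, let the vertices become \emph{announcers} with probability $a$, where $1-(1-a)^d=\eta$. Note that $a\le2\eta/d$. Let $\Uc$ be the set of users adjacent to an announcer.

Each user lies in $\Uc$ with probability $\eta$. If $|\Qc|\le g$, then at most $g^2\xi d$ vertices are adjacent to two or more members of $\Qc$, and with probability $1-o(1)$ none of them is an announcer. Hence the indicators of $k\in\Uc$, for $k\in\Qc$, are within $o(1)$ in total variation of independent Bernoulli$(\eta)$ variables. In particular, their pairwise covariances are $o(1)$. By Chebyshev's inequality, each fixed user is covered with probability $1-o(1)$, and $|\Uc|\ge\eta K/2$ with probability $1-o(1)$.

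From now on, condition the announcers on $|\Uc|\ge\eta K/2$. They remain independent of $\Bc$, and
\begin{gather}
\Pr(j\text{ is an announcer})\le4\eta/d,\qquad \Pr(k\text{ is not covered})=o(1),\label{eq:ann}\\
\Pr(\Uc\cap\Qc=\Sc)\le\tfrac32\,\eta^{|\Sc|}(1-\eta)^{|\Qc|-|\Sc|}\quad(|\Qc|\le g).\label{eq:prob}
\end{gather}
From each announcer, run a walk until it is in $\Nc[\Bc]$. Let $\Dc$ be the union of $\Bc$ and these walks. Then $\Dc$ is connected and $\Uc\subseteq\Nc[\Dc]$. By \eqref{eq:backbone}, \eqref{eq:ann} and Lemma~\ref{lem:walk},
\begin{equation}\label{eq:marg}
\Pr(j\in\Dc)\le2\alpha/d+4\eta C/d\le3\alpha/d .
\end{equation}

\textbf{Covered users.}
These will be served by Lemma~\ref{lem:coded}. A vertex outside a coalition $\Tc$ has at most $T(\xi d+1)\le2T\xi d$ neighbors in $\Nc[\Tc]$. For a covered user $k\notin\Tc$, the fraction of exposed shares is thus at most $2T\xi/\gamma\le1/2$.

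\textbf{Uncovered users.}
For each share of an uncovered user $k$, run an independent walk from $v_0=k$ until it is in $\Uc\cup\Nc[\Bc]$. Its last vertex knows the share, which is then relayed backwards to $k$. These walks stop no later than those of Lemma~\ref{lem:walk}, and coverage depends only on the announcers. By \eqref{eq:ann}, each user therefore relays at most $mC\cdot o(1)\le\epsilon^2w/4$ symbols in expectation.

To bound the exposure, fix $\Bc$, the announcers, and a coalition $\Tc\not\ni k$. By \eqref{eq:hit} applied to $\Uc$, the walk lasts more than $u_1=\lceil8/\eta\rceil u_0$ steps with probability at most $e^{-2}$. For the unstopped walk and $u\ge1$,
\[
\Pr(v_u\in\Nc[\Tc])\le\min\big\{3T\xi,\ \ 2T/h+\sqrt{2T}\,e^{-\delta(u-1)}\big\}.
\]
The first bound uses $\Pr(v_{u-1}\in\Tc)\le T/d\le T\xi$ and the neighbor count above. The second is \eqref{eq:mix}. Apply the first for $u\le\xi^{-1/2}$ and the second for the remaining $u\le u_1$. Since $u_1/h=o(1)$, the sum is $o(1)$. Each share is thus exposed with probability at most $e^{-2}+o(1)<1/4$, independently of the other shares.

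\textbf{Many sessions.}
Keep the graph fixed, draw $n$ independent sessions with $m\ge n$, and let $n\to\infty$. The following hold with probability tending to $1$.
\begin{itemize}
\item Condition \eqref{eq:pattern} holds, by \eqref{eq:prob} and the law of large numbers.
\item Each user lies in at most $4\alpha n/d$ of the sets $\Dc_l$, by \eqref{eq:marg}. Since $\nu\le2Td$, this gives (P1) with $\rho=\epsilon$.
\item Each user relays at most $\epsilon^2nw/2$ symbols. This follows from Chebyshev's inequality, because the walk lengths have finite second moments that do not depend on $m$ or $n$. Together with Lemma~\ref{lem:coded}, it gives (P2).
\item In every session, at most half of the shares of an uncovered user are exposed to any coalition not containing that user. This follows from Hoeffding's inequality and a union bound. Since $\gamma\le1/2$, (P3) holds.
\end{itemize}
Fix one such outcome as the public plan. Proposition~\ref{prop} shows that $\big(1/(1-2\epsilon),0,0\big)$ is achievable. Since $\epsilon$ was arbitrary, the achievability part of Theorem~\ref{thm:sparse} follows.

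\section{Converse}\label{sec:converse}
Consider any protocol on a connected graph with $K\ge2$. Let $X=X_{[K]}$ be the full transcript, and let $Y_{-k}=Y_{[K]\setminus\{k\}}$.

The pair $(W_k,\Sigma_k)$ is a function of $(Y_k,X)$. It is also a function of $(Y_{-k},X)$, because a neighbor $j$ of $k$ recovers $\Sigma_j$, and $W_k$ follows by subtracting the other inputs.

\subsubsection{Proof of $R_X\ge1$}
The transcript can be rebuilt from $(Y_{-k},X_k)$. Hence $L=H(W_k\mid Y_{-k})\le H(X_k)\le L_X$. This completes the proof of Theorem~\ref{thm:sparse}.

\subsubsection{Proof of the tradeoff}
We bound $H(W\mid X)$ from above and from below. Each broadcast is a function of the earlier broadcasts and of one of $Y_k$ and $Y_{-k}$. As in secret key agreement~\cite{maurer}, conditioning on it cannot increase the conditional mutual information between these two variables. Therefore
\[
H(W_k,\Sigma_k\mid X)\le I(Y_k;Y_{-k}\mid X)\le I(Y_k;Y_{-k})\le H(Z_k)\le L_Z .
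\]
The same argument conditioned on $Z_\Sigma$ gives $H(W_k\mid X,Z_\Sigma)=0$ for every $k$. Hence
\begin{equation}\label{eq:source}
H(W\mid X)\le L_{Z_\Sigma}.
\end{equation}

Let $\Sc$ consist of the first $\lfloor K/2\rfloor$ users. Let $\kappa$ be the rank over $\F_q$ of the block of the adjacency matrix with rows $\Sc$ and columns $[K]\setminus\Sc$. The value of $(W_\Sc,\Sigma_\Sc)$ confines $W$ to an affine space of dimension $(\lceil K/2\rceil-\kappa)L$. Thus
\begin{equation}\label{eq:indiv}
H(W\mid X)\le\tfrac K2L_Z+(\lceil K/2\rceil-\kappa)L .
\end{equation}

Now choose a coalition with $|\Nc[\Tc]|=\nu$. By \eqref{eq:sec},
\[
H(W\mid X_{\Nc[\Tc]})\ge H(W\mid W_\Tc,\Sigma_\Tc)\ge(K-2T)L .
\]
The rest of the transcript has at most $(K-\nu)L_X$ symbols, so
\begin{equation}\label{eq:lower}
H(W\mid X)\ge(K-2T)L-(K-\nu)L_X .
\end{equation}
Combining \eqref{eq:source}--\eqref{eq:lower}, we obtain for every connected graph
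\begin{equation}\label{eq:conv}
\Big(1-\frac\nu K\Big)R_X+\min\Big\{\frac{R_Z}2,\frac{\RS}K\Big\}\ge1-\frac{2T+\lceil K/2\rceil-\kappa}{K}.
\end{equation}

\subsubsection{The rank in a dense random graph}
It remains to show that w.h.p.\ $\kappa=K/2-o(K)$ over all fields. Put $c=\lceil K^{2/3}\rceil$, and first fix a prime field.

In model (a), a row of the block lies in a given subspace of codimension at least $c$ with probability at most $(1-p)^c$, since $c$ of its entries are then determined by the others~\cite{odlyzko}. If $\kappa\le\lfloor K/2\rfloor-c$, then some $c$ rows each lie in the span of the preceding rows, and all these spans have codimension at least $c$. This event has probability at most $2^K(1-p)^{c^2}\le e^{-c'K^{4/3}}$, for a constant $c'>0$ and large $K$.

A bound of the same form holds in model (b). Indeed, $G(K,d/(K-1))$ is $d$-regular with probability $e^{-O(K\log K)}$~\cite{mw}, and it is uniform conditioned on that event.

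A union bound now gives $\kappa>\lfloor K/2\rfloor-c$ w.h.p.\ in every characteristic up to $K^K$. In particular, some integer minor of order greater than $\lfloor K/2\rfloor-c$ is nonzero. Its absolute value is at most $K^K$, so it is also nonzero in every larger characteristic.

The right side of \eqref{eq:conv} is therefore $1-o(1)$ for all fields. Adding $o(1)$ to the last two coordinates of any point of $\overline{\Rc}{}^*$ places it in $\Rc(\nu/K)$. This completes the proof of Theorem~\ref{thm:dense}.

\subsubsection{Proof of Corollary~\ref{cor}}
If $p>0$, the coupling in Section~\ref{sec:denseplan} gives $\nu/K\to1-(1-p)^T$ in probability, and Theorem~\ref{thm:dense} applies.

If $p=0$, we check the hypotheses of Theorem~\ref{thm:sparse} for $\delta=1/2$ and any fixed $\xi>0$. For $d\le K/2$, the nontrivial eigenvalues of a random $d$-regular graph are $O(\sqrt d)$ in modulus w.h.p.~\cite{cgj,ty}.

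For common neighbors we use a standard switching. Fix two vertices $k,k'$, and let $\mc C_i$ be the set of $d$-regular graphs in which they have $i$ common neighbors. In such a graph, choose a common neighbor $x$ and an ordered edge $(y,z)$ with $y\notin\Nc[\{k,k'\}]$ and $z\notin\Nc[\{x\}]$. There are at least $iKd/2$ choices. Replacing the edges $kx,yz$ by $ky,xz$ gives a graph in $\mc C_{i-1}$, and each graph arises in at most $d^3$ ways. Thus $|\mc C_i|\le\frac{4d}{\xi K}|\mc C_{i-1}|$ for $i\ge\xi d/2$. The probability of more than $\xi d$ common neighbors is consequently $O\big((4d/(\xi K))^{\xi d/2-1}\big)$. This is $o(K^{-2})$ because $d\to\infty$ and $d=o(K)$. A union bound over the pairs finishes the proof.

\section{Conclusion}
When users may interact, limited connectivity can replace the dealer in topological secure aggregation. On locally sparse expanders, perfect security against coalitions of fixed size needs no keys, and its overhead vanishes as the degree grows. On dense random graphs, the asymptotic rate region is determined by the fraction of users that a coalition hears.

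These results are asymptotic in the degree, and we have not optimized the input length or, on sparse graphs, the number of setup rounds. The order of the optimal overhead at a fixed degree remains open. So does the one-shot region of dense random graphs, for which \eqref{eq:conv} gives only an outer bound.

\end{document}
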